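# A Parallel Primal-Dual Method for Bilinear Saddle Point Problems with Freely Varying Step Sizes, and a Matching Deterministic Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang's parallel primal-dual method solves convex-concave bilinear saddle-point problems at the ergodic rate $\mathcal O(1/t)$, provided that its proximal step sizes $\tau_k,\sigma_k$ are bounded and their relative decreases are summable. We modify the method so that neither assumption is needed. If a saddle point exists, the new method converges to one whenever $\sum_k\min\{\tau_k,1/\tau_k\}^{1/2}$ and $\sum_k\min\{\sigma_k,1/\sigma_k\}^{1/2}$ both diverge. Its gap after $t$ iterations is $\mathcal O(1/N_t)$, where $N_t$ is an explicit count determined jointly by the two sequences. This holds once $N_t\ge1$ if a bound on $\|A\|$ is given, and after an initial phase otherwise. In particular, the steps may oscillate arbitrarily between $1/k$ and $k$ without loss of the rate $\mathcal O(1/t)$. For every pair of sequences fixed in advance, we prove a lower bound for deterministic methods in high dimension. It matches the upper bound up to an absolute constant when the ratio of the primal and dual radii is known. It also shows that the divergence condition is necessary for the worst-case gap of such methods to vanish uniformly in the dimension.

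**AMS subject classifications:** 49K35, 65K10, 90C25, 90C60

**Key words:** Primal-dual method, Parallel, Variable step sizes, Saddle-point problem, Oracle complexity.

## 1. Introduction

We study the saddle-point problem

$$\min_{x\in X}\max_{y\in Y}\ g(x)+y^TAx-f^*(y).\tag{1.1}$$

The indicators of the closed convex sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are absorbed into $g$ and $f^*$, which are closed, proper and convex. The set $\Omega^*$ of saddle points is assumed nonempty throughout. In iteration $k=1,2,\dots$, a primal-dual method evaluates each of the maps $\operatorname{prox}_{\tau_kg}$ and $\operatorname{prox}_{\sigma_kf^*}$ at most once, where

$$\operatorname{prox}_{ah}(c)=\arg\min_x\{h(x)+\tfrac1{2a}\|x-c\|^2\}.$$

In practice the step sizes are often set by considerations other than a convergence proof. They may come from a residual balancing heuristic [7, 21], from a stored matrix factorization, or from a denoiser that is available at one step size only [10]. Earlier results allow the following degrees of freedom.

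- The method of Chambolle and Pock [3] takes constant steps with $\tau\sigma\|A\|^2<1$. The linesearch of Malitsky and Pock [17] and the auto-conditioned method of Lan and Li [15] do not need $\|A\|$, but they choose the steps themselves.

- The parallel primal-dual (PPD) method of Zhang [21] needs no condition on $\tau_k\sigma_k\|A\|^2$. Its convergence and its $\mathcal O(1/t)$ rate [21, Theorems 3.1 and 4.2] require bounded steps with summable relative decreases, as in Goldstein et al. [7]. The steps must therefore converge to positive limits. Related results for Douglas–Rachford splitting are in [2]. Without summability the PPD iteration can diverge (Section 5.1).

- Projective splitting [1, 5] and the projection framework of Giselsson [6] allow arbitrary variation within a compact subinterval of $(0,\infty)$. Ergodic $\mathcal O(1/t)$ bounds for projective splitting are proved in [13, 16], with constants that depend on the interval.

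- For the minimization of a single convex function, accelerated proximal point methods [8, 18] accept arbitrary steps and have the rate $\mathcal O((\sum_k\sqrt{\tau_k})^{-2})$. Jang, Das Gupta and Ryu [11] give the exact lower bound for prescribed steps. In that setting long steps do no harm, and there is no second sequence.

We ask which pairs of step size sequences can be used to solve (1.1), and at what rate. The answer depends on how the two sequences interleave. Put

$$\omega(a)=\min\{\sqrt a,1/\sqrt a\}.$$

Given a positive number $L\ge\|A\|$ and a weight $\rho>0$, normalize the steps by $a_k=\tau_kL/\rho$ and $b_k=\sigma_kL\rho$. Let $t_0=0$, and let $t_j$ be the first index $t>t_{j-1}$ such that

$$\min\Big\{\sum_{k=t_{j-1}+1}^{t}\omega(a_k),\ \sum_{k=t_{j-1}+1}^{t}\omega(b_k)\Big\}\ge\frac3{\sqrt j},\tag{1.2}$$

with $t_j=\infty$ if there is none. Define $N_t=\max\{j:t_j\le t\}$. Our results are as follows.

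- A modified parallel method converges to a saddle point, without knowledge of $\|A\|$, whenever
$$\sum_k\omega(\tau_k)=\sum_k\omega(\sigma_k)=\infty.\tag{1.3}$$
The steps may be revealed one at a time and may depend on the history in any way (Theorem 3.1).

- Suppose that a saddle point lies within primal and dual distances $D_x,D_y$ of the starting point, and that $\rho=D_x/D_y$. If $L$ is given and $N_t\ge1$, the gap over this region is at most $90LD_xD_y/N_t$. With only a guess $L_0\le L$, the same order holds once $N_t\ge100L/L_0$ (Theorem 4.1).

- For steps fixed in advance and dimension at least $7t+7$, no deterministic method can guarantee a gap below $LD_xD_y/(2700(N_t+1))$ (Theorem 4.2).

For example, if $a_k,b_k\in[1/K,K]$, then $1/(N_t+1)=\mathcal O(1/t+K/t^2)$, whereas the bound of [21] can be of order $K/t$ even for constant steps. When a method may choose its own steps, the order $LD_xD_y/t$ is already known to be optimal [15, 19], and we do not improve it. Our results determine what can be achieved with all other step sizes.

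Section 2 presents the algorithm, and Section 3 proves its convergence. Section 4 contains the upper and lower complexity bounds. Section 5 works out examples, and Section 6 concludes.

## 2. The parallel primal-dual algorithm

As in [21], write

$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad\theta(u)=g(x)+f^*(y),\qquad F(u)=\begin{pmatrix}A^Ty\\-Ax\end{pmatrix}.$$

The map $F$ is linear and skew-symmetric, with norm $\|A\|$. For $u\in\operatorname{dom}\theta$, the gap function is

$$G(\bar u,u)=\theta(\bar u)-\theta(u)+\langle\bar u-u,F(u)\rangle .$$

It is antisymmetric on $\operatorname{dom}\theta$. A point $u^*\in\operatorname{dom}\theta$ belongs to $\Omega^*$ if and only if $G(u^*,u)\le0$ for all $u\in\operatorname{dom}\theta$.

Let $\|u\|_\rho^2=\|x\|^2/\rho+\rho\|y\|^2$. The substitution $x=\sqrt\rho\,x'$, $y=y'/\sqrt\rho$ leaves $A$ unchanged, makes this norm Euclidean, and turns the steps into $\tau_k/\rho$ and $\sigma_k\rho$. We therefore state and analyze the algorithm for $\rho=1$.

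For a closed proper convex function $h$, put $\Phi_h(x,p)=h(x)+h^*(p)$. We use the convention $0\cdot\infty=0$. The prediction procedure maintains an averaged point and an averaged subgradient. It compensates for a short step by extrapolating the point, and for a long step by extrapolating the subgradient.

**Algorithm 2.1** (Prediction in one block).

The input is a function $h$, a weight $\nu\ge0$, a target $(z,w)$, and a pair $(\bar x,\bar p)$, with $\Phi_h(\bar x,\bar p)<\infty$ if $\nu>0$.

1. Set $s=0$ and $e=q=0$.

2. While $s<1$, use the step size $a$ of the next iteration as follows.

   (a) Let $\chi=\max\{a,1/a\}$, and let $\kappa_+$ be the positive root of $\chi\kappa^2=\nu+s+\kappa$. Set
   $$\kappa=\min\{1,\kappa_+\},\quad r=\chi\kappa,\quad\pi=\min\{\kappa,1-s\},\quad\delta=\frac{\pi}{\nu+s+\pi}.$$

   (b) If $a\le1$, compute
   $$c=\Big(1-\frac1r\Big)\bar x+\frac1r\Big(z+\kappa w-\frac{1-\kappa}{1+s}\,q\Big),\qquad\hat x=\operatorname{prox}_{ah}(c),$$
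   $$\xi=\bar x+r(\hat x-\bar x),\qquad\zeta=(c-\hat x)/a.$$
   If $a>1$, compute
   $$c=\Big(1-\frac1r\Big)\bar p+\frac1r\Big(w+\kappa z-\frac{1-\kappa}{1+s}\,e\Big),\qquad\xi=\operatorname{prox}_{ah}(ac),$$
   $$\hat p=c-\xi/a,\qquad\zeta=\bar p+r(\hat p-\bar p).$$

   (c) Update $(\bar x,\bar p)\leftarrow(1-\delta)(\bar x,\bar p)+\delta(\xi,\zeta)$ and
   $$e\leftarrow e+\pi(\xi-z),\qquad q\leftarrow q+\pi(\zeta-w),\qquad s\leftarrow s+\pi.$$

3. Return $(x^+,p^+)=(\bar x,\bar p)$, together with $e$ and $q$.

**Algorithm 2.2** (Parallel primal-dual algorithm with free step sizes).

1. Choose $u^0$ and $L_0>0$. Set $z=\bar u=u^0$, $\bar v=0$, $\Lambda=0$ and $\ell=L_0$.

2. Repeat the following *stage*.

   (a) *Prediction.* Set $\alpha=1/(5\ell)$ and $\nu=\Lambda/\alpha$. Run Algorithm 2.1 in parallel for $h=g/\ell$ with steps $\ell\tau_k$, and for $h=f^*/\ell$ with steps $\ell\sigma_k$. Each block receives its components of the target $(z,-F(z)/\ell)$ and of the pair $(\bar u,\bar v/\ell)$. The block that finishes first waits. Stack the outputs as $(u^+,v^+/\ell)$, $e$ and $q$.

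   (b) *Test.* If $\|F(e)\|>\ell\|e\|$, reject the stage: discard its outputs and set $\ell\leftarrow2\ell$.

   (c) *Correction.* Otherwise accept the stage, put $d=\ell q+F(e)$, and update
   $$z\leftarrow z-\alpha d,\qquad(\bar u,\bar v)\leftarrow(u^+,v^+),\qquad\Lambda\leftarrow\Lambda+\alpha/2.$$

The output $u^t$ is the value of $\bar u$ after $t$ iterations. Iteration $k$ uses only $\operatorname{prox}_{\tau_kg}$ and $\operatorname{prox}_{\sigma_kf^*}$, at most once each. A whole stage needs two products with $A$ and two with $A^T$.

If $\tau_k=\sigma_k=1/\ell$, a stage is a single iteration, and $z+e$ and $d$ are the predictor and the correction direction of [21]. The extrapolation for short steps and the equation for $\kappa_+$ come from accelerated proximal point methods [8, 18]. Querying near a running average is also the idea of [4]. Inner loops without products with $A$ are in the spirit of sliding [14], and the test is a standard backtracking device [7, 17].

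## 3. Convergence analysis

The first lemma shows that an extrapolated pair can be averaged as though it lay in the graph of $\partial h$.

**Lemma 3.1.** *Let $\Phi_h(\bar x,\bar p)<\infty$, $\hat p\in\partial h(\hat x)$, $r\ge1$ and $0\le\delta\le1/r$. Let $(\xi,\zeta)$ be either $(\bar x+r(\hat x-\bar x),\hat p)$ or $(\hat x,\bar p+r(\hat p-\bar p))$. Then*

$$\Phi_h\big((1-\delta)(\bar x,\bar p)+\delta(\xi,\zeta)\big)\le(1-\delta)\Phi_h(\bar x,\bar p)+\delta\langle\xi,\zeta\rangle.\tag{3.1}$$

*Proof.* In the first case, convexity and the subgradient inequality give

$$\begin{aligned}h((1-\delta)\bar x+\delta\xi)&\le(1-r\delta)h(\bar x)+r\delta h(\hat x)\\&\le(1-\delta)h(\bar x)+\delta h(\hat x)+(r-1)\delta\langle\hat p,\hat x-\bar x\rangle .\end{aligned}$$

Add $h^*((1-\delta)\bar p+\delta\hat p)\le(1-\delta)h^*(\bar p)+\delta h^*(\hat p)$ and use $h(\hat x)+h^*(\hat p)=\langle\hat x,\hat p\rangle$. The second case follows by exchanging $h$ and $h^*$. □

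**Lemma 3.2.** *Algorithm 2.1 has terminated by the time its steps satisfy*

$$\sum\omega(a)\ge2(\sqrt{\nu+1}-\sqrt\nu).\tag{3.2}$$

*Its output and its input pair $(\bar x,\bar p)$ satisfy*

$$(\nu+1)(x^+,p^+)=\nu(\bar x,\bar p)+(z+e,w+q),\tag{3.3}$$

$$(\nu+1)\Phi_h(x^+,p^+)\le\nu\Phi_h(\bar x,\bar p)+\langle z+e,w\rangle+\langle z,q\rangle-\tfrac14(\|e\|^2+\|q\|^2).\tag{3.4}$$

*Proof.* In a pass that does not end the loop, $\pi=\kappa=\kappa_+$. Such a pass increases $\sqrt{\nu+s}$ by at least

$$\frac{\kappa}{2\sqrt{\nu+s+\kappa}}=\frac1{2\sqrt\chi}=\frac{\omega(a)}2.$$

This proves the first claim. Each pass adds $\pi(\xi,\zeta)$ to $(\nu+s)(\bar x,\bar p)$, and the weights $\pi$ sum to one. This proves (3.3).

Since $\kappa_+\ge1/\chi$, we have $r\ge1$. Since $\pi\le\kappa\le\kappa_+$, we have $r\delta\le\chi\kappa^2/(\nu+s+\kappa)\le1$. Lemma 3.1 therefore applies to every pass with $\nu+s>0$. If $\nu+s=0$, then $r=\delta=1$ and (3.1) is Fenchel's equality. Multiplying (3.1) by $\nu+s+\pi$ and summing over the passes yields

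$$(\nu+1)\Phi_h(x^+,p^+)\le\nu\Phi_h(\bar x,\bar p)+\sum\pi\langle\xi,\zeta\rangle.\tag{3.5}$$

Write $\xi'=\xi-z$, $\zeta'=\zeta-w$ and $W=1+s$, and consider

$$\Psi=\sum_{\text{completed passes}}\pi\langle\xi',\zeta'\rangle+\frac{\|e\|^2+\|q\|^2}{2W}.$$

Initially $\Psi=0$. By the identity

$$\frac{\|e+\pi\xi'\|^2}{W+\pi}=\frac{\|e\|^2}W+\pi\|\xi'\|^2-\frac{\pi W}{W+\pi}\Big\|\xi'-\frac eW\Big\|^2$$

and its analogue for $q$, one pass changes $\Psi$ by

$$\frac\pi2\Big[\|\xi'+\zeta'\|^2-\frac W{W+\pi}\Big(\Big\|\xi'-\frac eW\Big\|^2+\Big\|\zeta'-\frac qW\Big\|^2\Big)\Big].\tag{3.6}$$

If $a\le1$, then $ra=\kappa$. Multiplying $\hat x+a\zeta=c$ by $r$ gives $\xi'+\kappa\zeta'=-(1-\kappa)q/W$, that is,

$$\xi'+\zeta'=(1-\kappa)(\zeta'-q/W).$$

If $a>1$, then $r/a=\kappa$, and $\hat p+\xi/a=c$ gives $\xi'+\zeta'=(1-\kappa)(\xi'-e/W)$ in the same way. In both cases (3.6) is nonpositive, because $(1-\kappa)^2\le1/(1+\kappa)\le W/(W+\pi)$.

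At termination $W=2$, so $\sum\pi\langle\xi',\zeta'\rangle\le-\frac14(\|e\|^2+\|q\|^2)$. Finally,

$$\sum\pi\langle\xi,\zeta\rangle=\sum\pi\langle\xi',\zeta'\rangle+\langle z+e,w\rangle+\langle z,q\rangle,$$

and (3.4) follows from (3.5). □

A rejected stage changes only $\ell$. Let $z_j,\bar u_j,\bar v_j,\Lambda_j$ be the state after $j$ accepted stages, and let $\alpha_j,e_j,q_j,d_j$ belong to the next accepted stage. Define

$$\bar d_j=\bar v_j+F(\bar u_j),\qquad\Gamma_j(u)=\Phi_\theta(\bar u_j,\bar v_j)-\langle\bar d_j,u\rangle,$$

$$E_j(u)=\Lambda_j\Gamma_j(u)+\tfrac12\|z_j-u\|^2,\qquad\delta_j=\frac{\alpha_j}{\Lambda_j+\alpha_j}.$$

Fenchel's inequality $-\theta(u)\le\theta^*(\bar v_j)-\langle\bar v_j,u\rangle$ gives

$$G(\bar u_j,u)\le\Gamma_j(u).\tag{3.7}$$

In particular, $\Gamma_j(u^*)\ge0$ for every $u^*\in\Omega^*$.

**Lemma 3.3.** *For every $u^*\in\Omega^*$,*

$$E_{j+1}(u^*)\le E_j(u^*)-\tfrac1{100}(\|e_j\|^2+\|q_j\|^2).$$

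*Proof.* Put $S=\|e_j\|^2+\|q_j\|^2$. For $w=-F(z_j)/\ell$, skew-symmetry gives

$$\ell\big(\langle z_j+e_j,w\rangle+\langle z_j,q_j\rangle\big)=\langle z_j,d_j\rangle.$$

Also $\Phi_{\theta/\ell}(u,v/\ell)=\Phi_\theta(u,v)/\ell$. Adding (3.4) for the two blocks and multiplying by $\alpha_j\ell=1/5$, we obtain

$$(\Lambda_j+\alpha_j)\Phi_\theta(\bar u_{j+1},\bar v_{j+1})\le\Lambda_j\Phi_\theta(\bar u_j,\bar v_j)+\alpha_j\langle z_j,d_j\rangle-S/20.$$

By (3.3),

$$\bar u_{j+1}=(1-\delta_j)\bar u_j+\delta_j(z_j+e_j),\qquad(\Lambda_j+\alpha_j)\bar d_{j+1}=\Lambda_j\bar d_j+\alpha_jd_j.\tag{3.8}$$

Hence

$$(\Lambda_j+\alpha_j)\Gamma_{j+1}(u^*)\le\Lambda_j\Gamma_j(u^*)+\alpha_j\langle z_j-u^*,d_j\rangle-S/20.$$

The stage passed the test, so $\|d_j\|^2\le2\ell^2S$. Therefore

$$\tfrac12\|z_{j+1}-u^*\|^2\le\tfrac12\|z_j-u^*\|^2-\alpha_j\langle z_j-u^*,d_j\rangle+S/25.$$

Add the last two inequalities, and use $\Lambda_{j+1}\le\Lambda_j+\alpha_j$ and $\Gamma_{j+1}(u^*)\ge0$. □

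**Lemma 3.4.** *The points $\tilde z_j=z_j+\Lambda_j\bar d_j$ satisfy*

$$\tilde z_{j+1}=(1-\delta_j/2)\tilde z_j+(\delta_j/2)z_{j+1}.\tag{3.9}$$

*Moreover, for $j\ge1$, $u\in\operatorname{dom}\theta$ and $u^*\in\Omega^*$,*

$$G(\bar u_j,u)\le\frac{(\|u^0-u^*\|+\|u-u^*\|)^2}{2\Lambda_j}.\tag{3.10}$$

*Proof.* By (3.8), $\tilde z_j-z_{j+1}=(\Lambda_j+\alpha_j)\bar d_{j+1}$. Thus $\tilde z_{j+1}=\tilde z_j-\frac12\alpha_j\bar d_{j+1}$, and (3.9) follows.

Put $R=\|u^0-u^*\|$. Lemma 3.3 gives $E_j(u^*)\le R^2/2$, and hence $\|z_j-u^*\|\le R$. Since $\tilde z_0=u^0$, (3.9) gives $\|\tilde z_j-u^*\|\le R$ as well. Consequently,

$$\begin{aligned}\Lambda_j\Gamma_j(u)&=\Lambda_j\Gamma_j(u^*)+\langle\tilde z_j-z_j,u^*-u\rangle\\&\le\tfrac12R^2-\tfrac12\|z_j-u^*\|^2+(R+\|z_j-u^*\|)\|u-u^*\|\\&\le\tfrac12(R+\|u-u^*\|)^2.\end{aligned}$$

Now apply (3.7). □

To show that the cluster point is unique, we compare the energies of two solutions, as Jang and Ryu [12] do for Nesterov's method.

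**Theorem 3.1.** *Suppose that $\Omega^*\ne\emptyset$ and that the step sizes satisfy (1.3). For any $u^0$, $L_0>0$ and $\rho>0$, the sequence $\{u^t\}$ of Algorithm 2.2 converges to a point of $\Omega^*$.*

*Proof.* Since $\omega(\ell a)\ge\omega(\ell)\omega(a)$, every stage ends by Lemma 3.2. A rejection requires $\ell<\|A\|$, so there are only finitely many rejections. Hence $\alpha_j$ is eventually constant, $\Lambda_j\to\infty$ and $\sum_j\delta_j=\infty$.

By Lemma 3.3, $\{z_j\}$ is bounded and $e_j,q_j,d_j\to0$. By (3.8), $\{\bar u_j\}$ is bounded. By (3.10) and the lower semicontinuity of $\theta$, all its cluster points belong to $\Omega^*$.

Let $u',u''$ be two cluster points and put $\Delta=u'-u''$. Both $E_j(u')$ and $E_j(u'')$ converge, and

$$E_j(u')-E_j(u'')=-\langle\tilde z_j,\Delta\rangle+\tfrac12(\|u'\|^2-\|u''\|^2).$$

Thus $\langle\tilde z_j,\Delta\rangle$ has a limit $\lambda$. Put $\eta_j=\langle2\tilde z_j-\bar u_j,\Delta\rangle$. Equations (3.8) and (3.9) give

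$$\eta_{j+1}=(1-\delta_j)\eta_j+\delta_j\langle\tilde z_j-\alpha_jd_j-e_j,\Delta\rangle.$$

The last inner product tends to $\lambda$, while $\delta_j\in(0,1]$ and $\sum_j\delta_j=\infty$. Therefore $\eta_j\to\lambda$, and so $\langle\bar u_j,\Delta\rangle\to\lambda$. It follows that $\langle u',\Delta\rangle=\langle u'',\Delta\rangle$, which means $u'=u''$. □

## 4. Computational complexity

For $D_x,D_y>0$, define

$$\mathcal B=\{u:\|x-x^0\|\le D_x,\ \|y-y^0\|\le D_y\},\qquad\operatorname{Gap}(\bar u)=\sup_{u\in\mathcal B\cap\operatorname{dom}\theta}G(\bar u,u).$$

This is a restricted gap of the kind used in [3, 9, 21].

### 4.1. The upper bound

**Theorem 4.1.** *Let the step sizes be arbitrary positive numbers, and define $N_t$ by (1.2) with $\rho>0$ and a positive $L\ge\|A\|$. For all $u^*\in\Omega^*$ and $u\in\operatorname{dom}\theta$, Algorithm 2.2 with weight $\rho$ satisfies*

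$$G(u^t,u)\le\frac{CL}{N_t}\big(\|u^0-u^*\|_\rho+\|u-u^*\|_\rho\big)^2$$

*in each of the following cases:*

*(i) $L_0=L$ and $N_t\ge1$, with $C=5$;*

*(ii) $L_0\le L$ and $N_t\ge100L/L_0$, with $C=125$.*

*If in addition $\mathcal B$ contains a saddle point and $\rho=D_x/D_y$, then $\operatorname{Gap}(u^t)\le18CLD_xD_y/N_t$.*

*Proof.* By (3.10), it suffices to bound $\Lambda$ from below.

(i) No stage is rejected, and the $j$th stage has $\nu=(j-1)/2$. The right side of (3.2) is then at most $2/\sqrt{\nu+1}<3/\sqrt j$. By induction, the $j$th stage ends no later than iteration $t_j$. Hence $\Lambda\ge N_t/(10L)$ after $t$ iterations.

(ii) Put $N=N_t$, $M=5L\Lambda$, $\gamma=L/\ell$ and $\gamma_0=L/L_0$. We always have $\ell<2L$, so $\gamma>1/2$. A stage has $\nu=M/\gamma$ and passes the steps $a_k/\gamma$ and $b_k/\gamma$ to Algorithm 2.1. Since $\omega(a/\gamma)\ge\omega(a)/(2\sqrt\gamma)$, Lemma 3.2 shows that the stage has ended once its sums $\sum\omega(a_k)$ and $\sum\omega(b_k)$ both reach

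$$Q=4(\sqrt{M+\gamma}-\sqrt M).$$

On each interval $(t_{j-1},t_j]$ with $j\le N$, both sums are at least $3/\sqrt N$. Such an interval either contains the last iteration of a stage, or lies within a stage that is still running after $t_j$. One stage contains at most $Q\sqrt N/3$ intervals of the second kind. Therefore

$$N\le\#\{\text{completed stages}\}+\frac{\sqrt N}3\sum_{\text{stages begun}}Q.$$

Let $M_t$ be the value of $M$ after iteration $t$. An accepted stage increases $M$ by $\gamma/2>1/4$ and has $Q\le8(\sqrt{M+\gamma/2}-\sqrt M)$. There are thus at most $4M_t$ accepted stages, and their values of $Q$ sum to at most $8\sqrt{M_t}$.

There are at most $\log_2(2\gamma_0)\le2\gamma_0$ rejected stages. These stages and the running one have distinct values of $\gamma$ in $\{\gamma_0,\gamma_0/2,\dots\}$. Since $Q\le4\sqrt\gamma$, their values of $Q$ sum to at most $14\sqrt{\gamma_0}$. Using $\gamma_0\le N/100$, we find

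$$N\le4M_t+2\gamma_0+\tfrac83\sqrt{NM_t}+\tfrac{14}3\sqrt{N\gamma_0}\le4M_t+\tfrac83\sqrt{NM_t}+\tfrac12N.$$

This forces $M_t\ge N/50$, that is, $\Lambda\ge N/(250L)$.

For the last assertion, note that $\|u-u^0\|_\rho^2\le2D_xD_y$ on $\mathcal B$. □

### 4.2. The lower bound

Consider any deterministic method that learns about $g$ and $f^*$ only through its proximal evaluations. In iteration $k$ it may evaluate $\operatorname{prox}_{\tau_kg}$ and $\operatorname{prox}_{\sigma_kf^*}$ once each, at arbitrary points, in parallel or in either order. It knows $A$, $D_x$, $D_y$ and all the step sizes.

**Theorem 4.2.** *Fix $L,D_x,D_y>0$ and positive steps $\tau_k,\sigma_k$ for $k\le t$. Define $N_t$ with $\rho=D_x/D_y$. Let $m=n\ge7t+7$, $A=LI_n$ and $u^0=0$. For every such method there are convex quadratic functions $g$ and $f^*$, restricted to subspaces, such that $\mathcal B$ contains a saddle point and the output $\hat u$ after $t$ iterations satisfies*

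$$\operatorname{Gap}(\hat u)\ge\frac{LD_xD_y}{2700\,(N_t+1)}.$$

The proof uses a chain whose links alternate between two functions and which is hidden by an adaptive rotation, as in Woodworth and Srebro [20]. The additional ingredient is a link that withstands many proximal evaluations, whether their steps are short or long. It is built like an electrical ladder network, with one section blocking each prescribed step size.

*Proof.* By scaling $x$, $y$ and the objective, we may assume $L=D_x=D_y=1$, so the steps are $a_k$ and $b_k$. Let $f$ be the conjugate of $f^*$. By Moreau's identity, evaluating $\operatorname{prox}_{b_kf^*}$ is equivalent to evaluating $\operatorname{prox}_{f/b_k}$. We thus work with $g$ and $f$, whose steps are $a_k$ and $1/b_k$.

*Step 1: sections.* Put $N=N_t+1$. Let $T_j=\{t_{j-1}+1,\dots,t_j-1\}$ for $j<N$, and $T_N=\{t_{N-1}+1,\dots,t\}$. These sets may be empty. By (1.2) and $\omega(1/b)=\omega(b)$, for each $j$ one of the two functions has steps $c_k$, $k\in T_j$, with

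$$\sum_{k\in T_j}\omega(c_k)<3/\sqrt j.$$

Call it the *slow function* on $T_j$. For $k\in\bigcup_jT_j$, set $\mu_k=24\sqrt N\,\omega(c_k)$ and $R_k=\omega(c_k)/(6\sqrt N)$. Then

$$R_k\mu_k=4\omega(c_k)^2,\qquad\sum R_k\le1,\qquad\sum\mu_k\le144N.\tag{4.1}$$

Define the following function of three real variables, with value $+\infty$ when the constraint fails:

$$\psi_k(v,v',x)=\begin{cases}(v-v')^2/(2R_k)\quad\text{subject to }x=\sqrt{\mu_k}\,(v+v')/2,&c_k\le1,\\R_k(v+v')^2/8\quad\text{subject to }x=(v-v')/\sqrt{\mu_k},&c_k>1.\end{cases}$$

By (4.1), on the constraint set we have

$$\psi_k(v,v',x)+\frac{x^2}{2c_k}=C_k(v^2+v'^2),\tag{4.2}$$

with $C_k=1/R_k$ in the first case and $C_k=R_k/4$ in the second.

*Step 2: the chain.* The *link* carrying the indices $k_1<\dots<k_p$ is the function

$$(\xi,x_{k_1},\dots,x_{k_p},\xi')\mapsto\inf\Big\{\sum_{i=1}^p\psi_{k_i}(v_{i-1},v_i,x_{k_i}):v_0=\xi,\ v_p=\xi'\Big\}.$$

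For $p=0$ this is the indicator of $\xi=\xi'$. The constraints determine the $v_i$ linearly, so every link is a nonnegative quadratic form on a subspace. We call $\xi$ and $\xi'$ its *ports*.

Take ports $\xi_0,\dots,\xi_J$ with $J=4N+1$, and let link $i$ join $\xi_{i-1}$ to $\xi_i$. Odd links are assigned to $f$ and even links to $g$. Of the links $4j-2$ and $4j-1$, the one assigned to the slow function on $T_j$ carries $T_j$; call it the $j$th *long link*. All other links carry no indices.

Let $f_0$ be the sum of the odd links. Let $g_0$ be the sum of the even links plus $-I_0\xi_0+\frac12\xi_J^2$, where the number $I_0$ is chosen below. Finally, for each $k\in T_j$ with $c_k>1$, add the indicator of $x_k=0$ to the function that is not slow on $T_j$.

Within each of $g_0$ and $f_0$, the terms involve disjoint groups of coordinates. The total number of coordinates is $n_0\le4N+2+t\le5t+6$. We order them from left to right along the chain.

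*Step 3: a saddle point.* Start at the right end with $(V,I)=(1,1)$ and move left. On crossing section $k$, replace $(V,I)$ by $(V+R_kI,I)$ if $c_k\le1$, and by $(V,I+R_kV)$ if $c_k>1$. Leave the pair unchanged elsewhere. By (4.1),

$$1\le V,I\le\prod_k(1+R_k)<3$$

throughout. Let $I_0$ be the final value of $I$. Give every port and every internal variable $v_i$ the value of $V$ at its position, and determine the $x_k$ from the constraints. This defines $x^*\in\mathbb R^{n_0}$, with $x_k^*=0$ whenever $c_k>1$.

Let $(V,I)$ and $(V',I')$ be the pairs on the left and right of section $k$. Then

$$(I,-I',p_k)\in\partial\psi_k(V,V',x_k^*),\qquad p_k=\begin{cases}0,&c_k\le1,\\-\sqrt{\mu_k}\,(I+I')/2,&c_k>1.\end{cases}$$

In the first case this vector is the gradient of the quadratic. In the second it is the gradient $(R_kV/2,R_kV/2,0)$ plus the vector $\frac12(I+I')(1,-1,-\sqrt{\mu_k})$, which is normal to the constraint.

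When these subgradient inequalities are summed along a link, the internal variables cancel. Each link therefore has a subgradient whose entries are the local value $I$ at its left port, the local value $-I$ at its right port, and $p_k$ at $x_k$. This also holds for links without indices.

The entries of adjacent links cancel at their common port. At $\xi_0$ and $\xi_J$ they cancel against the two extra terms of $g_0$. A nonzero $p_k$ is cancelled by a subgradient of the indicator of $x_k=0$. Hence there is $y^*\in\partial f_0(x^*)$ with $-y^*\in\partial g_0(x^*)$.

The entries of $x^*$ and $y^*$ have absolute value at most $3$ at the ports and at most $3\sqrt{\mu_k}$ at $x_k$. So

$$\|x^*\|^2,\ \|y^*\|^2\le9(4N+2+144N)\le1350N=:B^2.\tag{4.3}$$

Since $g_0$ contains the separate term $\frac12\xi_J^2$ and $\xi_J^*=1$,

$$g_0(x)-g_0(x^*)+\langle y^*,x-x^*\rangle\ge\tfrac12\quad\text{for every }x\text{ with }\xi_J=0.\tag{4.4}$$

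*Step 4: propagation along the chain.* The proximal maps of $g_0$ and $f_0$ have two properties.

(P1) They act separately on the groups of coordinates. They return zero on every group, other than $\{\xi_0\}$, on which the argument vanishes.

(P2) Let $k\in T_j$, and let the argument vanish at $x_k$ and at all later coordinates. Then the proximal map of the slow function with step $c_k$ vanishes at all coordinates after $x_k$.

Property (P1) holds because the terms concerned are nonnegative and vanish at zero. For (P2), write the proximal problem of the long link in the variables $v_i$, and let $k=k_i$. By (4.2), the objective is the sum of a function of $v_0,\dots,v_{i-1}$ and a nonnegative quadratic form in $v_i,\dots,v_p$. The latter is minimized at zero, and the proximal point is unique. The later groups are covered by (P1).

We now *release* coordinates as the method runs.

- Before iteration $t_{j-1}+1$, release everything up to and including the left port of the $j$th long link.
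- In iteration $k\in T_j$, release $x_k$ at the call to the slow function, or at the end of the iteration if that call is omitted. A call to the other function releases nothing; none of its groups contains both released and unreleased coordinates.
- In iteration $t_j$, $j<N$, let each call release everything up to and including the next unreleased port. Two calls reach at most $\xi_{4j}$, which precedes the next long link.

By (P1) and (P2), if an argument is supported on the coordinates released before a call, then the answer is supported on those released after it. The port $\xi_J$ is never released.

*Step 5: rotation.* For a matrix $U\in\mathbb R^{n\times n_0}$ with orthonormal columns, put

$$g(x)=B^{-2}g_0(BU^Tx),\qquad f(x)=B^{-2}f_0(BU^Tx).$$

Then $g$ and $f^*$ are convex quadratics restricted to subspaces. By (4.3), $u^*=(Ux^*,Uy^*)/B$ is a saddle point in $\mathcal B$. Moreover,

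$$\operatorname{prox}_{cg}(p)=p+U\big(B^{-1}\operatorname{prox}_{cg_0}(BU^Tp)-U^Tp\big),$$

and likewise for $f$.

Choose each column of $U$ when its coordinate is released. Take it orthogonal to the earlier columns and to all arguments submitted so far, including the current one. Once the method outputs $\hat u=(\hat x,\hat y)$, choose the remaining columns in the same way and orthogonal also to $\hat x$. This is possible because $n\ge n_0+2t+1$.

For every argument $p$, the vector $U^Tp$ is then supported on previously released coordinates. By Step 4, each answer depends only on columns fixed by the time it is given. The answers are therefore those of the final instance. The coordinate $\xi_J$ of $U^T\hat x$ is zero. The dual part of $G(\hat u,u^*)$ is nonnegative, so (4.4) gives $G(\hat u,u^*)\ge1/(2B^2)=1/(2700N)$. □

**Corollary 4.1.** *Fix $L,D_x,D_y$ and two step size sequences, and take $\rho=D_x/D_y$. Consider all problems, in all dimensions, with $\|A\|\le L$ and a saddle point in $\mathcal B$. Whenever $N_t\ge1$, the best worst-case gap of a deterministic method after $t$ iterations is $\Theta(LD_xD_y/N_t)$, with absolute constants. It tends to zero if and only if (1.3) holds.*

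*Proof.* The first claim combines Theorems 4.1(i) and 4.2. By the same theorems, the gap tends to zero exactly when $N_t\to\infty$. Rescaling the steps does not affect (1.3). If both series diverge, every $t_j$ is finite. If one converges, $N_t$ is bounded, because $\sum_j j^{-1/2}=\infty$. □

## 5. Examples

### 5.1. Oscillating steps

The summability assumption cannot simply be deleted from [21]. Take $g=f^*=0$ and $A=1$ on the real line, with $\tau_k\sigma_k=1$. The PPD prediction and correction [21, (2.1) and (3.1)] become

$$u^{k+1}=\frac12\begin{pmatrix}1&-\tau_k\\\sigma_k&1\end{pmatrix}u^k.$$

Let $\tau_k$ alternate between $3$ and $1/3$. The product of two consecutive matrices has trace $-16/9$ and determinant $1/4$. It has an eigenvalue below $-1$, so the iteration diverges from almost every starting point.

For Algorithm 2.2, let $K_t=\max_{k\le t}\max\{a_k,1/a_k,b_k,1/b_k\}$ and $N=N_t+1$. Each set $T_j$ in the proof of Theorem 4.2 has fewer than $3\sqrt{K_t/j}$ elements. Hence

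$$t\le N+6\sqrt{K_tN}\le N+\frac t2+\frac{18K_tN}t,$$

which gives

$$\frac1{N_t+1}\le\frac2t+\frac{36K_t}{t^2}.\tag{5.1}$$

The rate is thus $\mathcal O(1/t)$ whenever $K_t=\mathcal O(t)$, however the steps oscillate.

For constant steps, take $\rho=\sqrt{\tau/\sigma}$, $L=\|A\|>0$ and $a=L\sqrt{\tau\sigma}$. The bound of [21, Theorem 4.2] is then $(a+1/a)L\|u-u^0\|_\rho^2/(2t)$. In the range of $t$ covered by Theorem 4.1, the factor $(a+1/a)/t$ is replaced by $\mathcal O(1/t+(a+1/a)/t^2)$.

### 5.2. Vanishing or unbounded steps

Let $a_k=k^{\beta}$ or $a_k=k^{-\beta}$ with $\beta\ge0$, and let $k^{-\beta}\le b_k\le k^\beta$. By (1.2), $N_t\le t$ and $3\sqrt{N_t}\le\sum_{k\le t}k^{-\beta/2}$. Together with (5.1), this shows that the optimal rate in Corollary 4.1 is $\Theta(1/t)$ for $\beta\le1$ and $\Theta(t^{\beta-2})$ for $1<\beta<2$. For $\beta=2$, Algorithm 2.2 still converges. For $\beta>2$, the worst-case gap in Corollary 4.1 does not tend to zero.

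### 5.3. Interleaving of the two sequences

Suppose that $a_k=1$ for odd $k$ and $b_k=1$ for even $k$, with all other steps arbitrary. Then $N_t\ge\lfloor t/6\rfloor$. The rate is $\mathcal O(1/t)$ even if no iteration has two well-scaled steps.

In contrast, let $t$ be even. Take $(a_k,b_k)=(1,t^{-2})$ for $k\le t/2$ and $(a_k,b_k)=(t^{-2},1)$ afterwards. Both $\sum_{k\le t}\omega(a_k)$ and $\sum_{k\le t}\omega(b_k)$ exceed $t/2$, yet $N_t\le1$. The two sums decide convergence, but they do not determine the rate.

## 6. Conclusions

We have given a parallel prediction-correction method for (1.1) in which the boundedness and summability assumptions of [21] are replaced by the divergence condition (1.3). Given a bound on $\|A\|$ and the ratio $D_x/D_y$, it attains the best dimension-free deterministic gap, up to an absolute constant, for every pair of prescribed step size sequences with $N_t\ge1$. Without a bound on $\|A\|$, it attains the same order after an initial phase.

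The constants have not been optimized, and no numerical performance is claimed. The lower bound does not cover randomized methods or problems whose dimension is small compared with $t$.
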